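# How Far the Mirror Descent Bound for a Markov-Governed Bandit Can Be Lowered Near a Nominal Control Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Nazin and Miller bound the excess mean loss of an $N$-armed bandit governed by an observed, uncontrolled, stationary Markov chain by $\sigma Q\sqrt{2N\ln N/T}$, where $Q=\sum_i\sqrt{q_i}$. We determine how far the factor $Q$ can be lowered near a control law fixed in advance, while the worst case loses only a constant factor. Losses are nonnegative, have bounded second moments, and are independent over time and of the chain. If the nominal law is wrong in $s$ states, one strategy replaces $Q\sqrt{\ln N}$ by an explicit $Q_s\le\sqrt{\max(s,1)}$, using $q$ but not $s$. For $K$ states and $T\ge K^2N^2$, a second strategy replaces $Q\sqrt{\ln N}$ by its reciprocal when the nominal law is optimal. For sufficiently long horizons, lower bounds match both results up to absolute constants. They also show that neither gain in $Q$ is available to a strategy that learns in each state separately.**

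## I. INTRODUCTION

Consider a controller that observes the state of a Markov chain, selects one of $N$ inputs and suffers a random loss with unknown mean. Nazin and Miller [12] run entropic mirror descent separately in each of the $K$ states. The total regret at horizon $T$ is then at most
$$\sigma Q\sqrt{2NT\ln N},\qquad Q=\sum_{i=1}^K\sqrt{q_i},\tag{1}$$
where $q$ is the stationary distribution and $\sigma^2$ bounds the second moments of the losses. The worst case is well understood. A robust version appears in [13], and the logarithm can be removed as in [1]. The order $\sigma Q\sqrt{NT}$ cannot be improved; cf. [14] and [8, Ch. 18].

Often a nominal control law is available that is right in most states. In the example of [12], a single input is optimal in four states out of seven. We ask how much of (1) can be saved on such problems by a strategy that keeps (1), up to a constant, on all problems.

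Earlier work suggests that little can be saved. With one state, Lattimore [7] showed that regret $B$ against a favoured arm forces regret of order $NT/B$ against another arm. For general nested policy classes, Marinov and Zimmert [10] showed that one cannot attain the rates of all the classes at once. For the class of laws differing from the nominal one in $s$ states, Exp4 [2] gives order $\sqrt{sNT\ln(eKN/s)}$ if $s$ is known. The general method of [10], tuned for $s=0$, gives order $s\sqrt{NT}$ up to logarithms. Positive results on model selection [5], [6] carry logarithmic factors or further conditions. Closest in spirit to ours is [4], where a hint is used in a linear bandit at no cost beyond logarithms.

We show that a large saving is possible once the states share evidence about the quality of the nominal law. The minimax rates for all $s\ge1$ can be attained simultaneously, with no logarithmic factor. Alternatively, for $s=0$ the factor $Q$ can be moved from the numerator to the denominator, and no further.

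Several tools are borrowed. Random probes at several scales come from nonstationary bandits [3], [15]. The quantity $Q_s$ is a norm used by Montgomery-Smith [11]. Estimating a smooth substitute for a nonsmooth functional is in the spirit of [9]. The lower bounds extend the change-of-measure arguments of [2], [7].

Section II states the problem and Section III the results. Section IV defines the strategies, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

*Notation.* $C$ denotes absolute constants, and $x\lesssim y$ means $x\le Cy$. The number of visits to state $i$ up to and including time $t$ is $n_i(t)$, and $n_i=n_i(T)$. For a set $E$ of states, $q(E)=\sum_{i\in E}q_i$.

## II. STATEMENT OF PROBLEM

### A. Preliminaries

At time $t=1,\dots,T$ the controller observes $z_t\in\{1,\dots,K\}$, chooses $u_t\in\{1,\dots,N\}$, $N\ge2$, and observes the loss $\xi_t(z_t,u_t)$. We assume the following.

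**A1.** The chain $(z_t)$ is irreducible and stationary, with distribution $q$.

**A2.** The arrays $\xi_t(\cdot,\cdot)$ are independent of one another and of the whole chain.

**A3.** $\xi_t(i,\ell)\ge0$, $\ \mathbb E\xi_t(i,\ell)=a_{i\ell}$ and $\mathbb E\xi_t^2(i,\ell)\le\sigma^2$.

This is the model of [12], except that A2 also makes explicit the independence of the losses from future states. The loss distributions may vary with $t$. The values $T$ and $\sigma$ are known.

Let $\Phi_T$ be the time-mean loss and $A_{\min}=\sum_iq_i\min_\ell a_{i\ell}$. The regret is
$$R=T(\mathbb E\Phi_T-A_{\min})=\mathbb E\sum_{t=1}^T\big(a_{z_tu_t}-\min_\ell a_{z_t\ell}\big).$$

### B. Control strategies

Fix any nominal map from states to inputs. After relabelling the inputs in each state, it always prescribes input 1. Put $\theta_i=a_{i1}-\min_\ell a_{i\ell}$, and call state $i$ *exceptional* if $\theta_i>0$. For a given chain and strategy, define
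$$r_s=\sup\frac{R}{\sigma\sqrt{NT}},\qquad s=0,\dots,K,$$
where the supremum is over all losses satisfying A2–A3 with at most $s$ exceptional states. Thus (1) reads $r_K\le Q\sqrt{2\ln N}$.

A strategy is *statewise* if its choice in state $i$ depends only on the observed states, a random seed, and the inputs and losses previously seen in state $i$. The algorithm of [12] is statewise for all fixed temperatures and initial distributions.

For $1\le s\le K$ put
$$Q_s=\max\Big\{\sum_{k=1}^s\sqrt{q(E_k)}:\ E_1,\dots,E_s\text{ disjoint sets of states}\Big\},$$
and put $Q_0=1$. Then $1=Q_1\le\dots\le Q_K=Q$, and $Q_s\le\sqrt s$ for $s\ge1$.

## III. MAIN RESULTS

*Theorem 1:* Under A1–A3, Strategy I of Section IV, which uses $q$ but not $s$, satisfies for every $T\ge1$
$$r_s\le C\,Q_s\qquad\text{for all }s=0,\dots,K.\qquad■$$

*Theorem 2:* Assume A1–A3, $T\ge K^2N^2$ and $\gamma\ge1$. Strategy II of Section IV with parameter $\gamma$, which does not use $q$, satisfies
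$$r_0\le C/\gamma,\qquad r_K\le C\big(\gamma+Q\sqrt{\ln N}\big).\qquad■$$

The lower bounds require
$$\mathbb P\{n_i\ge Tq_i/2\}\ge\frac78\ \text{ for all } i,\qquad \Gamma:=\frac{\min_iq_i}{64}\sqrt{\frac TN}\ge1.\tag{2}$$
By the ergodic theorem, every chain in A1 satisfies (2) for all large $T$.

*Theorem 3:* Assume A1 and (2), and let $c=2^{-12}$. The following hold even for losses in $\{0,\sigma\}$ that are i.i.d. over time.

(a) Every strategy has $r_s\ge cQ_s$ for $1\le s\le K$.

(b) If $1\le\gamma\le\Gamma$, every strategy with $r_1\le\gamma$ has $r_0\ge c/\gamma$.

(c) If $Q\le\gamma\le\Gamma$, every statewise strategy with $r_K\le\gamma$ has $r_0\ge cQ^2/\gamma$. ■

*Remark 1:* By (a), Theorem 1 is optimal in order for each $s\ge1$. By (b), its order at $s=0$ can be lowered only by raising the order at $s=1$. □

*Remark 2:* Let $\gamma\ge C_0Q\sqrt{\ln N}$, where $C_0$ is a large absolute constant, and let $T$ be large. Theorems 2 and 3(b) give, up to absolute constants,
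$$\inf\{r_0:\ r_K\le\gamma\}\asymp1/\gamma .$$
In particular, among strategies that keep (1) up to such a constant, the best guarantee at an optimal nominal law has exact order
$$\mathbb E\Phi_T-A_{\min}\asymp\frac{\sigma}{Q}\sqrt{\frac{N}{T\ln N}} .$$
By (c), statewise strategies are worse by a factor of order at least $Q^2$, which can be as large as $K$. □

## IV. DEFINITION OF THE RANDOMIZED STRATEGIES

From now on the losses are divided by $\sigma$, so that $\sigma=1$ and $a_{i\ell}\in[0,1]$. Each state has its own independent source of randomization.

### A. Basic run

A *basic run of length $M$* serves $M$ visits to one state. It starts from the uniform vector $p_1$. At step $k$ it draws an input $\ell$ from $p_k$ and observes the loss $\xi$. Let $\hat g_k$ be the vector whose only nonzero entry is $\xi/p_k^{(\ell)}$, in position $\ell$. Then $p_{k+1}$ minimizes over the simplex
$$\frac{p^\top\hat g_k}{\sqrt M}+D(p,p_k),\qquad D(p,p')=\sum_\ell\frac{\big(\sqrt{p^{(\ell)}}-\sqrt{p'^{(\ell)}}\big)^2}{\sqrt{p'^{(\ell)}}}.$$

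### B. Strategy I

The *levels* are the integers $j\ge0$ with $4^j\le K$. Let $\rho_j$ be the least positive solution of
$$\sum_i\min\{1,\rho_j^2Tq_i/N\}=4^j,$$
and put $m_j(t)=\sum_i\min\{1,\rho_j^2n_i(t)/N\}$.

1) Give each state an independent private level $J_i$. It equals each level $j\ge1$ with probability $3^{-j}$, and equals $0$ otherwise. Set the common level $G=0$.

2) For $L=1,2,4,\dots$, *block $L$* of a state consists of its visits $L,\dots,2L-1$. At the start of a block of state $i$, put $\rho=\rho_{\max(J_i,G)}$ and $\varepsilon=\rho^2L/N$. If the state has been flagged or $\varepsilon\ge1/4$, the block is one basic run. Otherwise it is a *trial*, as follows.

   a) If $\varepsilon L<1$, use input 1 throughout.

   b) If $\varepsilon L\ge1$, let $M_0$ be the largest power of two not exceeding $\varepsilon L$, and put $\Delta=50\sqrt{N/M_0}$. For $M=M_0,2M_0,\dots,L/4$, use input 1 on $M$ visits and then make a basic run of length $M$. This step is *passed* if the first total loss exceeds the second by at least $M\Delta$.

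   c) Stop at the first step that is not passed, and use input 1 on all remaining visits of the block. If all steps in b) are passed, *flag* the state at the end of the block.

3) After each time $t$, raise $G$ to the largest $j>G$, if there is one, for which the number of flagged states with $J_i=j$ is at least
$$H_j(t)=3^{-j}\big(4^{j+1}+2m_j(t)\big).$$

*Remark 3:* A small random sample of states explores at each high rate from the start. All states adopt that rate only if the sample reveals enough errors of the nominal law. □

### C. Strategy II

A *comparison* for the pair $(i,\ell)$, $\ell\ne1$, uses input 1 and input $\ell$ on two visits to state $i$. It returns the first loss minus the second. This difference $y$ has mean $\delta=a_{i1}-a_{i\ell}\in[-1,1]$, and $\mathbb Ey^2\le2$. For powers of two $M\le L$ we use two subroutines.

- *Screen$(M)$* makes up to $M$ comparisons. It fails as soon as a partial sum satisfies $y_1+\dots+y_k\le-4(kM)^{1/4}$, and otherwise passes.
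- *Test$(M,L)$* makes up to $L/M$ batches of $M$ comparisons. A batch is positive if its sum is at least $15\sqrt M$. The test fails as soon as at most half of the batches made are positive, and otherwise passes.

We first define a procedure $\mathcal D(B)$ for $B\ge\sqrt{NT}$. Let $v_0$ be the power of two in $[32\log_2N,\,64\log_2N)$, and put
$$v_j=2^jv_0,\qquad b_j=2^{v_j/8},\qquad h_j=10^{-4}\sqrt{v_j},\qquad\Lambda_j=b_j^{1/4},$$
$$\kappa_0=\frac N{10B},\qquad \kappa_j=\frac{b_jN}{B}\quad(j\ge1).$$
Note that $b_{j+1}=b_j^2$ and $b_0\ge N^4$. Let $j^*$ be the least $j\ge1$ with $b_j\ge B^2/(NT)$. To *release* a state means to serve all its further visits by basic runs of lengths $1,2,4,\dots$.

The procedure starts in stage $0$, and each alarm starts the next stage. On reaching stage $j^*$ it releases all states. A stage $j<j^*$ runs as follows, with the index $j$ omitted.

1) Starting afresh, cut the visits of each unreleased state into blocks of $8(N-1)L$ visits, $L=1,2,4,\dots$. Release a state if it is about to begin a block with $\kappa\sqrt{vL}>1$.

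2) Split each block into consecutive *cells* of $8L$ visits, one for each $\ell\ne1$. Use input 1 on every visit not needed for a comparison. In a cell with $L\ge v$, do the following two things with separate comparisons and independent randomization.

   a) *Probe.* Draw $U$ uniformly from $(0,1)$. If $U<\kappa L$, let $M$ be the smaller of $L/v$ and the least power of two that is at least $(\kappa L/U)^2$. Run Screen$(M)$ and, if it passes, Test$(M,L)$. The probe succeeds if both pass.

   b) *Score* (only for $j\ge1$). With probability $\kappa\sqrt L$, run Screen$(L)$. If it fails, put $Y=0$. If it passes, make $L$ new comparisons and put
$$Z=\prod_{k=1}^L\Big(1+\frac{hy_k}{\sqrt L}\Big),\qquad Y=1+\max\{-\Lambda,\min\{Z,\Lambda\}\}.$$
   Add $Y/\kappa$ to the score of the stage, which starts from zero.

3) At the end of a cell, raise an alarm if its probe succeeded or the score is at least $10B$.

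Strategy II starts $\mathcal D(B)$ with $B=\gamma\sqrt{NT}$. Whenever the observed state makes $\sqrt{N\ln N}\sum_i\sqrt{n_i(t)}$ exceed $B$, it doubles $B$ until this is no longer so, and restarts $\mathcal D(B)$ from scratch.

*Remark 4:* One state may be unable to give strong evidence quickly enough, so the score pools weak evidence from many states. The product $Z$ may be negative, but its mean stays in $[0,1]$ for $\delta\le0$ and grows exponentially for $\delta>0$. Hence states where the nominal law is good cannot hide those where it is bad. □

## V. EXAMPLE

Take the cyclic chain of [12] with $K\ge3$ states. It moves forward with probability $1/2$, and stays or moves back with probability $1/4$ each. Then $q_i=1/K$, $Q=\sqrt K$, and $\sqrt{s/2}\le Q_s\le\sqrt s$ for $s\ge1$. For fixed $N$ and large $T$, the theorems give the following exact orders.

| Strategy | $r_0$ | $r_s$, $1\le s\le K$ |
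|---|---|---|
| Any statewise strategy with $r_K$ of order $\sqrt K$, including [12] | $\sqrt K$ | $\sqrt K$ |
| Strategy I | $1$ | $\sqrt s$ |
| Strategy II with $\gamma=\sqrt K$ | $1/\sqrt K$ | $\sqrt K$ |

All three rows have the same worst-case order. In the last row, the guarantee at an optimal nominal law improves as states are added. Our constants are large, and we claim no numerical gain for the case $K=7$ simulated in [12].

## VI. CONCLUSIONS

The factor $Q$ in (1) is necessary in the worst case, but near a prescribed control law it results from treating the states separately. For long horizons, the best factor with $s\ge1$ exceptional states is $Q_s$, and it is attainable without knowing $s$. If only the order of (1) must be retained, the best factor at $s=0$ is $1/(Q\sqrt{\ln N})$.

We have not determined whether $r_0\lesssim1/\gamma$ and $r_s\lesssim\gamma+Q_s$ can hold together for intermediate $\gamma$. Nor do we treat a nominal law that must itself be learned.

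## APPENDIX

In parts A–C we condition on the state trajectory unless stated otherwise. By A2, this preserves the independence and the moments of the losses. A subroutine that is cut short has no more regret than its completion on fictitious visits, since every visit contributes a nonnegative amount.

### A. Properties of the subroutines

*Lemma 1:* A basic run of length $M$ has expected regret at most $3\sqrt{NM}$. Consequently, runs of doubling lengths in a state with $n$ visits have regret $\lesssim\sqrt{Nn}$.

*Proof.* $D$ is the Bregman divergence of $-2\sum_\ell\sqrt{p^{(\ell)}}$. Let $\eta=M^{-1/2}$, and let $e$ be the vertex of an optimal input. The mirror descent inequality is
$$(p_k-e)^\top\hat g_k\le\frac{D(e,p_k)-D(e,p_{k+1})}\eta+(p_k-p_{k+1})^\top\hat g_k-\frac{D(p_{k+1},p_k)}\eta .$$
Since $\hat g_k\ge0$ and $x-x'\le2\sqrt x(\sqrt x-\sqrt{x'})$, the last two terms total at most $\eta\sum_\ell(p_k^{(\ell)})^{3/2}(\hat g_k^{(\ell)})^2$. This has conditional mean at most $\eta\sum_\ell(p_k^{(\ell)})^{1/2}\le\eta\sqrt N$. Sum over $k$, using the unbiasedness of $\hat g_k$ and $D(e,p_1)\le2\sqrt N$. ▲

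*Lemma 2:* Consider a trial in block $L$ of state $i$, conditionally on the past.

(a) If $\theta_i=0$, its expected regret is $\lesssim\rho L$, and it flags with probability at most $\varepsilon/2$.

(b) If $\theta_iL\ge256N/\rho$ and the block is completed, it flags with probability at least $3/4$.

*Proof.* At step $M$, the difference of the two totals is $M\theta_i-R_M+W_M$. Here $R_M\ge0$ has mean at most $3\sqrt{NM}$, and $W_M$ is centred with variance at most $2M$.

(a) By Chebyshev's inequality, step $M$ is passed with probability at most $2/(M\Delta^2)\le M_0/(2500M)$. Taking $M=L/4$ bounds the flag probability. Step $M$ is reached with probability at most $M_0/M$. So the regret is at most $\sum_M3\sqrt{NM}\,M_0/M\lesssim\sqrt{NM_0}\le\rho L$.

(b) Here $\varepsilon L=\rho^2L^2/N\ge1$ and $\Delta\le71N/(\rho L)\le\theta_i/3$. A failure requires $R_M\ge M\Delta$ or $W_M\le-M\Delta$. For $M=2^kM_0$ this has probability at most $\frac3{50}2^{-k/2}+\frac1{2500}2^{-k}$. The sum over $k\ge0$ is below $1/4$. ▲

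*Lemma 3:* Consider a pair with mean difference $\delta$.

(a) If $\delta\ge0$, Screen$(M)$ passes with probability at least $3/4$. If $\delta\sqrt M\ge30$, so does Test$(M,L)$.

(b) If $\delta\le0$, Test$(M,L)$ passes with probability at most $5^{-L/M}$ and makes at most $2M$ comparisons on average.

(c) Let $\delta<0$ and $w=|\delta|\sqrt M$. Suppose that Screen$(M)$, if passed, is followed by at most $2M$ comparisons on average. Then $|\delta|$ times the expected total number of comparisons is $\lesssim\sqrt M\min\{w,w^{-1/3}\}$.

*Proof.* For $\delta\ge0$, the Hájek–Rényi inequality bounds the failure probability of the screen by $\sum_{k\le M}2/(16\sqrt{kM})\le1/4$.

By Chebyshev's inequality, a batch is positive with probability at most $1/100$ if $\delta\le0$. It is not positive with probability at most $1/100$ if $\delta\sqrt M\ge30$. In either case, at least half of $d$ batches err with probability at most $2^d100^{-d/2}=5^{-d}$. Summing over $d$, or taking $d=L/M$, completes (a) and (b).

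For $w\le8$, (c) follows from the bound $3M$ on the expected count. For $w>8$ put $k_0=M(8/w)^{4/3}\in[1,M]$. If $k\ge k_0$, then $k|\delta|\ge8(kM)^{1/4}$, so the screen survives $k$ comparisons with probability at most $8/(k\delta^2)$. The expected count is therefore at most
$$k_0+1+\sum_{k_0\le k\le M}\frac8{k\delta^2}+\frac{16M}{w^2}\lesssim Mw^{-4/3}.$$
Multiplying by $|\delta|=w/\sqrt M$ gives (c). ▲

### B. Proof of Theorem 1

Let $S$ be the set of exceptional states and $s=|S|$. Let $k$ be the largest integer with $4^k\le\max(s,1)$. Put
$$x_j=N/\rho_j,\qquad g_j(n)=\min\{\rho_jn,\sqrt{Nn}\},\qquad F_j=\sum_ig_j(Tq_i).$$
By concavity, the averages of $\sum_ig_j(n_i)$ and $m_j(T)$ over trajectories are at most $F_j$ and $4^j$, respectively.

*Step 1: two deterministic bounds.* We claim that
$$F_j\le3\sqrt{NT}\,Q_{4^j}\le3\cdot2^j\sqrt{NT},\qquad\sum_{j\le k}4^jx_j\le4F_k.\tag{3}$$
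With $\lambda=\rho_j\sqrt{T/N}$ we have $F_j=\sqrt{NT}\sum_i\min\{\lambda q_i,\sqrt{q_i}\}$. Make each state with $\lambda^2q_i\ge1$ a singleton. Group the others greedily into sets $E$ with $1\le\lambda^2q(E)<2$, leaving a remainder with $\lambda^2q(E)<1$. There are at most $4^j$ singletons and groups. A group contributes $\lambda q(E)\le\sqrt{2q(E)}$, and the remainder contributes at most $1$. This proves the first claim.

The definition of the levels gives $\rho_{j+1}\ge2\rho_j$ and $4^jx_j=\sum_i\min\{N/\rho_j,\rho_jTq_i\}$. For each $i$, the sum of these minima over $j\le k$ is at most $\min\{2\rho_kTq_i,4\sqrt{NTq_i}\}$. This proves the second claim.

*Step 2: the common level rarely exceeds $k$.* Let $V_{ij}(t)=1$ if $J_i=j$ and state $i$ would be flagged by time $t$ were it kept at level $j$ throughout. Let $V_{ij}(t)=0$ otherwise. These processes are nondecreasing in $t$ and independent over $i$. While $G<j$, their sum is the count used in step 3) of the strategy.

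Summing Lemma 2(a) over blocks gives $\mathbb E\sum_iV_{ij}(t)\le3^{-j}(s+m_j(t))$. For integers $d\ge0$, let $t_d$ be the last time in $\{0,\dots,T\}$ with $3^{-j}m_j(t)<d+1$. If $\sum_iV_{ij}(t)\ge H_j(t)$ for some $t$, then $\sum_iV_{ij}(t_d)\ge4(4/3)^j+2d$ for some $d$.

A sum $X$ of independent indicators satisfies $\mathbb E2^X\le e^{\mathbb EX}$. For $j>k$ we have $4^j>s$, so the final common level $G_T$ satisfies
$$\mathbb P\{G_T=j\}\le\sum_{d\ge0}e^{(4/3)^j+d+1}\,2^{-4(4/3)^j-2d}\le9e^{-(4/3)^j}.\tag{4}$$

*Step 3: states outside $S$.* Put $j(i)=\max(J_i,G_T)$. By Lemmas 1 and 2(a), a block $L$ of an unflagged state, run at level $j$, has conditional expected regret $\lesssim g_j(L)$. These bounds sum geometrically to $\lesssim\mathbb Eg_{j(i)}(n_i)$.

Since $\varepsilon$ at least doubles from block to block, the state is flagged with probability at most $\mathbb E\min\{1,\rho_{j(i)}^2n_i/N\}$. A flag costs $\lesssim\sqrt{Nn_i}$, and
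$$\sqrt{Nn}\,\min\{1,\rho_j^2n/N\}\le g_j(n).$$
So state $i$ has total regret $\lesssim\mathbb Eg_{J_i}(n_i)+\mathbb Eg_{G_T}(n_i)$. The bound (4) holds for every trajectory. After averaging over trajectories, all states outside $S$ therefore contribute
$$\lesssim\sum_j3^{-j}F_j+F_k+\sum_{j>k}e^{-(4/3)^j}F_j\lesssim\sqrt{NT}\,Q_s .$$

*Step 4: few exceptional states wait too long.* For $i\in S$, let $L_{ij}$ be the least power of two with $\theta_iL_{ij}\ge256x_j$. It is nonincreasing in $j$, and $\theta_iL_{ij}\le512x_j+1$. Call $i$ *late at level $j\ge1$* if its block $L_{ij}$ is completed and $G<j$ after the update at the end of that block.

Consider the states in $S$ that complete block $L_{ij}$. At most $4m_j(T)$ of them have $\rho_j^2L_{ij}/N\ge1/4$. List the others by the times $t_i$ at which this block ends. By Lemma 2(b), the independent indicators $V_{ij}(t_i)$ have means at least $\frac34 3^{-j}$. Once $\lceil H_j(T)\rceil$ of them equal one, we have $G\ge j$, and no further state is late. By optional stopping,
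$$\mathbb E\,\#\{\text{late at level }j\}\le4m_j(T)+\tfrac43\,3^j\lceil H_j(T)\rceil\lesssim4^j+m_j(T).\tag{5}$$

*Step 5: states in $S$.* All basic runs in state $i$, including those inside trials, have total regret $\lesssim\sqrt{Nn_i}$. The remaining regret is at most $\theta_i\tau_i$, where $\tau_i$ counts the visits in trials.

Let $j_i$ be the largest level in $\{0,\dots,k\}$ at which $i$ is not late; no state is late at level $0$. Suppose $j_i=j$. If block $L_{ij}$ is not completed, then $\tau_i<2L_{ij}$. Otherwise the event $\{j_i=j\}$ is determined at the end of that block, and all later blocks have level at least $j$. Each later completed trial then flags with conditional probability at least $3/4$. So the conditional mean of $\tau_i$ is at most
$$2L_{ij}+\sum_{d\ge1}2^d4^{1-d}L_{ij}=6L_{ij}.$$
Thus state $i$ has regret $\lesssim\mathbb Ex_{j_i}+\sqrt{Nn_i}$.

If $j_i=j<k$, then $i$ is late at level $j+1$. Average over trajectories and use (5), (3) and $s<4^{k+1}$. The states in $S$ contribute
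$$\lesssim sx_k+\sum_{j<k}4^{j+1}x_j+\sum_{i\in S}\sqrt{NTq_i}\lesssim F_k+\sqrt{NT}\,Q_s\lesssim\sqrt{NT}\,Q_s .$$
Together with Step 3 and the monotonicity of $Q_s$, this proves the theorem. ▲

### C. Proof of Theorem 2

*Proposition:* Let $T\ge K^2N^2$ and $B\ge\sqrt{NT}$. Take a fixed state sequence of length at most $T$ whose visit counts satisfy $\sqrt{N\ln N}\sum_i\sqrt{n_i}\le B$. Then $\mathcal D(B)$ has regret $\lesssim B$. If no state is exceptional, its regret is $\lesssim NT/B$.

The theorem follows from the proposition. The restart times depend only on the trajectory, and each segment satisfies the hypothesis. The values $NT/B$ sum to at most $2\sqrt{NT}/\gamma$. The values $B$ sum to $\lesssim\gamma\sqrt{NT}+\sqrt{N\ln N}\sum_i\sqrt{n_i(T)}$, and the average of $\sqrt{n_i(T)}$ over trajectories is at most $\sqrt{Tq_i}$.

To prove the proposition, condition on the history at the start of a stage. The cells that would follow in the absence of an alarm then have a fixed order of completion and independent outcomes. Call a cell *short* if $L<v$. Call any other cell *large* if $\delta\sqrt L\ge30\sqrt v$, and *moderate* if $0<\delta\sqrt L<30\sqrt v$.

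*Step 1: counting.* A state that reaches a block with $L\ge2$ has $n_i\ge8(N-1)(L-1)\ge2NL$. Hence, over cells that are not short,
$$\sum_{\text{one pair per state}}\sqrt L\le\frac{2.42\,B}{N\sqrt{\ln N}},\qquad\sum_{\text{all pairs}}\sqrt L\le3B,\qquad\sum_{\text{all pairs}}L\le T.\tag{6}$$
No state is released in stage $0$. Indeed, $v_0\le93\ln N$. For $L\ge2$ this gives $v_0L\le47B^2/N^2$. For $L=1$, use $B\ge N^{3/2}$.

*Step 2: cost of comparisons.* The regret of a visit is at most $\theta_i$, plus $|\delta|$ if an input with $\delta<0$ is used. A probe selects $M=m$ with probability at most $\kappa L\sqrt{2/m}$. By Lemma 3, the second part of its regret is
$$\lesssim\kappa L\sum_m\min\big\{|\delta|\sqrt m,\ (|\delta|\sqrt m)^{-1/3}\big\}\lesssim\kappa L,$$
because $m$ runs over powers of two. The score likewise costs $\lesssim\kappa\sqrt L\cdot\sqrt L$. By (6), the comparisons in stage $j$ therefore add regret $\lesssim\kappa_jT$.

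*Step 3: mean of the score.* Let $j\ge1$. A cell that is not short adds $\sqrt L\,\mathbb EY$ to the score on average, where $\mathbb EY$ is taken given that the cell is scored. Also $|Y|\le2\Lambda$.

We have $h/\sqrt L\le1$ and $\mathbb EZ=(1+h\delta/\sqrt L)^L$. If the cell is not large, then
$$\mathbb EZ^2\le\exp\big(2h\delta\sqrt L+2h^2\big)\le e^{0.007v}\le\Lambda .$$
In that case truncation changes the mean of $Z$ by at most $\mathbb EZ^2/\Lambda\le1$. With Lemma 3(a), this gives
$$0\le\mathbb EY\le3\ \text{ if }\delta\le0,\qquad\mathbb EY\ge\tfrac34e^{h\delta\sqrt L/2}\ \text{ in moderate cells}.\tag{7}$$

*Step 4: no exceptional states.* Now all $\delta\le0$. By Lemma 3(b), a probe succeeds with probability at most
$$\sum_{m\le L/v}\kappa L\sqrt{2/m}\;5^{-L/m}\lesssim\kappa\sqrt L\,2^{-v}.$$
By (6), some probe of stage $j$ succeeds with probability $\lesssim Nb_j\cdot b_j^{-8}\le b_j^{-6}$.

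By (6) and (7), the means of the score increments sum to at most $9B$. The centred increments are bounded by $4\Lambda/\kappa$, and their variances sum to at most $12\Lambda^2B/\kappa$. Since $\kappa B/\Lambda^2=N\sqrt{b_j}$, Bernstein's maximal inequality bounds the probability of a score alarm by $\exp(-\sqrt{b_j}/C)\lesssim b_j^{-6}$. Hence each stage $j\ge1$ is reached with probability $\lesssim b_{j-1}^{-6}=b_j^{-3}$.

A state released during a stage $j<j^*$ has $n_i\ge L>1/(\kappa_j^2v_j)$. Its subsequent regret is $\lesssim\sqrt{Nn_i}\le\sqrt{Nv_j}\,\kappa_jn_i$. With Step 2, a stage $1\le j<j^*$ is thus responsible for regret $\lesssim b_j^2NT/B$ if it is reached. Stage $0$ costs $\lesssim NT/B$, and the final release costs $\lesssim\sum_i\sqrt{Nn_i}\lesssim B$. The total is
$$\lesssim\frac{NT}B\Big(1+\sum_{j\ge1}b_j^{-1}\Big)+b_{j^*}^{-3}B\lesssim\frac{NT}B .$$
This proves the second assertion.

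*Step 5: large cells.* Return to arbitrary means. All sums below are over the cells completed in the stage. We claim that
$$\mathbb E\sum_{\text{large}}\delta L\lesssim1/\kappa.\tag{8}$$
Put $\omega=\kappa\delta L/30$. In a large cell, $U\le\omega$ implies that a probe is made with $\delta\sqrt M\ge30$. By Lemma 3(a), the probe succeeds with probability at least $\frac9{16}\min\{1,\omega\}$. A stage contains at most one success. So the expected sum of $\omega$ over large cells with $\omega\le1$ is at most $16/9$.

Since $\kappa\sqrt{vL}\le1$, every cell with $\omega>1$ is large. Along each pair, $\omega$ starts below $1$ and doubles. Therefore the $d$-th cell with $\omega>1$ has $\omega\le2^d$. It is reached with probability at most $(7/16)^{d-1}$. The resulting series converges, which proves (8).

*Step 6: moderate cells.* Let $j\ge1$. The final score of the stage is at most $10B+2\Lambda/\kappa$. A large cell contributes a mean of at least $-2\Lambda\sqrt L\ge-2\Lambda\delta L$. Optional stopping, (7) and (8) give
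$$\mathbb E\sum_{\text{moderate}}\sqrt L\,e^{h\delta\sqrt L/2}\lesssim B+\Lambda/\kappa\lesssim B.$$
Choose an optimal input in each exceptional state, and let $\sum^*$ run over the cells of these pairs only. The inequality $x\le e^x/N+\ln N$ gives
$$\delta L\le\frac{2\sqrt L}h\Big(\frac{e^{h\delta\sqrt L/2}}N+\ln N\Big).$$
By (6), it follows that
$$N\,\mathbb E\sum\nolimits^*_{\text{moderate}}\delta L\lesssim\frac{B\sqrt{\ln N}}{h_j}\lesssim2^{-j/2}B.\tag{9}$$
For $j=0$, the final bound in (9) follows directly from $\delta L\le30\sqrt{v_0L}$ and (6).

*Step 7: summation.* During a stage, an exceptional state receives at most $8N(1+2\sum L)$ visits while unreleased. Here the sum is over the completed cells of its chosen pair, for which $\delta=\theta_i$. Split these cells into large, moderate and short ones. By (8), (9) and Step 2, the unreleased states incur in stage $j$ regret
$$\lesssim N/\kappa_j+2^{-j/2}B+KNv_j+\kappa_jT .$$
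Over $j<j^*$, the first two terms sum to $\lesssim B$. So does the last, since $b_j<B^2/(NT)$ for $1\le j<j^*$. Since $KN\le\sqrt T$, the third sums to
$$\lesssim\sqrt T\Big(\ln N+\ln\frac{B^2}{NT}\Big)\lesssim B.$$
Released states add $\lesssim\sum_i\sqrt{Nn_i}\lesssim B$. This proves the proposition and the theorem. ▲

### D. Proof of Theorem 3

Take $\sigma=1$ and independent Bernoulli losses. Let $R_i(a)$ be the expected regret incurred in state $i$ under the mean matrix $a$. A *$\Delta$-row* is $(\frac12,\frac12+\Delta,\dots,\frac12+\Delta)$. If row $i$ of $a$ is a $\Delta$-row and $\ell\ne1$, let $a^{i\ell}$ be $a$ with entry $(i,\ell)$ replaced by $\frac12-\Delta$.

*Lemma 4:* Assume (2), and let row $i$ of $a$ be a $\Delta$-row with $(Tq_i)^{-1/2}\le\Delta\le1/4$. Then, whatever the other rows are,
$$R_i(a)\ge\frac N{256\Delta}\qquad\text{or}\qquad\frac1{N-1}\sum_{\ell\ne1}R_i(a^{i\ell})\ge\frac{\Delta Tq_i}8 .$$

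*Proof.* Let $n_{i\ell}$ count the uses of input $\ell$ in state $i$. If the first inequality fails, the average of $\mathbb E_an_{i\ell}$ over $\ell\ne1$ is at most $1/(128\Delta^2)$. By Markov's inequality, the average of $\mathbb P_a\{n_{i\ell}\ge Tq_i/4\}$ is then at most $1/32$.

The Kullback–Leibler divergence between the laws of the observations under $a$ and $a^{i\ell}$ is
$$2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\;\mathbb E_an_{i\ell}\le16\Delta^2\,\mathbb E_an_{i\ell}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So under $a^{i\ell}$ the event $\{n_i\ge Tq_i/2,\ n_{i\ell}<Tq_i/4\}$ has average probability at least $\frac78-\frac1{32}-\frac14>\frac12$. On this event the regret in state $i$ is at least $\Delta Tq_i/4$. ▲

In each part below, the chosen $\Delta_i$ lie in the range required by Lemma 4, by (2) and the bounds on $\gamma$.

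*(a)* Take disjoint nonempty sets attaining $Q_s$. Give each state $i$ in such a set $E$ a $\Delta_i$-row with $\Delta_i=\sqrt{NTq(E)}/(Tq_i)$. Give all other states constant rows.

Randomize independently in each set. With probability $1/2$, change nothing. Otherwise draw $i\in E$ with probability $q_i/q(E)$, draw $\ell\ne1$ uniformly, and lower entry $(i,\ell)$ to $\frac12-\Delta_i$. At most $s$ states become exceptional.

Condition on the draws in the other sets. By Lemma 4, the mean regret in $E$ is at least
$$\frac12\sum_{i\in E}\min\Big\{\frac N{256\Delta_i},\ \frac{q_i}{q(E)}\cdot\frac{\Delta_iTq_i}8\Big\}=\frac{\sqrt{NTq(E)}}{512}.$$
Summing over the sets gives $r_s\ge Q_s/512$.

*(b)* Give every state a $\Delta_i$-row with $\Delta_i=16\gamma\sqrt{NT}/(Tq_i)$. Then $a$ has no exceptional state, and each $a^{i\ell}$ has one. The second alternative of Lemma 4 would give $r_1\ge2\gamma$. So the first holds for every $i$, and
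$$\sum_iR_i(a)\ge\sum_i\frac N{256\Delta_i}=\frac{\sqrt{NT}}{4096\,\gamma}.$$

*(c)* For a statewise strategy, $R_i(a)$ depends only on row $i$. Let $\beta_i$ be $\sqrt{NTq_i}$ plus the supremum of $R_i$ over that row. The rows can be chosen separately, so
$$\sum_i\beta_i\le(Q+\gamma)\sqrt{NT}\le2\gamma\sqrt{NT}.$$
Give every state a $\Delta_i$-row with $\Delta_i=8\beta_i/(Tq_i)$. The second alternative of Lemma 4 contradicts the definition of $\beta_i$. By the first alternative and the Cauchy–Schwarz inequality,
$$\sum_iR_i(a)\ge\frac{NT}{2048}\sum_i\frac{q_i}{\beta_i}\ge\frac{NT\,Q^2}{2048\sum_i\beta_i}\ge\frac{Q^2\sqrt{NT}}{4096\,\gamma}.$$
Since $a$ has no exceptional state, $r_0\ge cQ^2/\gamma$. ▲
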